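# The Price of Fixed Routes: Approximating Earliest Arrival Flows by Temporally Repeated Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** On series-parallel graphs some temporally repeated flow is an earliest arrival flow. We determine how much such flows lose on arbitrary directed graphs with one source, one sink, and constant capacities and transit times. The loss is governed by the serial-parallel width $w$, which is $1$ for series-parallel graphs and at most $n/2$ for graphs with $n$ nodes. For integral flows and unbounded time horizon, the worst-case loss factor is exactly $w$ on every graph. For fractional flows, the worst case over graphs of width $w$ is $(1+o(1))\ln w$. The best fractional flow of a given network can be approximated arbitrarily well in polynomial time.

**Keywords:** dynamic network flows, earliest arrival flows, temporally repeated flows, serial-parallel width, approximation algorithms

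## 1 Introduction

The simplest evacuation plan is a list of routes, each used at a constant rate from the start. Ford and Fulkerson [7] show that such a *temporally repeated flow* brings the maximum number of people to safety by any one deadline that is known in advance. When the deadline is unknown, one wants an *earliest arrival flow*, which is optimal for all deadlines at once.

Gale [9] proves that earliest arrival flows exist for one source and one sink. Minieka [15] and Wilkinson [19] construct them from successive shortest paths, of which there can be exponentially many [20]. Disser and Skutella [6] show that computing their average arrival time is NP-hard. Hoppe and Tardos [14] give an approximation scheme, and Groß et al. [12] study approximations for several sinks. These constructions allow routes to be opened and closed during the evacuation.

Ruzika, Sperber, and Steiner [16] show that no such changes are needed on series-parallel graphs. There the greedy algorithm of Bein et al. [3] yields a temporally repeated earliest arrival flow. On general graphs such a flow need not exist. In this article we ask how close a temporally repeated flow can come.

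Related questions arise when the available paths are revealed gradually. Hartline and Sharp [13] study flows that may only grow while capacities increase. Online routing and packing [2, 4] have logarithmic guarantees, and Tröbst and Udwani [17] obtain the factor $(1+o(1))\ln k$ for fractional online matching in $k$-uniform hypergraphs. Combined with Lemma 2 below, online packing gives a loss logarithmic in the size of the network. However, it does not distinguish a series-parallel graph from any other graph with equally long paths. To capture this distinction we use the *serial-parallel width* $w$, which Deligkas and Meir [5] study for acyclic graphs. It is the largest number of arcs that an $s$-$t$-path shares with an inclusionwise minimal cut.

**Our Contribution** All results concern one source, one sink, and constant integral capacities and transit times. The *ratio* of a temporally repeated flow is the largest factor by which it ever falls behind an earliest arrival flow.

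- The greedy algorithm has ratio at most $w$. On every graph, this is the best worst-case guarantee for integral temporally repeated flows as the horizon grows (Theorem 1). The case $w=1$ contains the theorem of [16].
- Some fractional temporally repeated flow has ratio at most
$$h(w):=\inf_{q>0}\Big(1+\frac1q\Big)\ln(1+qw),$$
which is at most $\ln w+\ln\ln w+O(1)$ for $w\ge2$ (Theorem 2). This bound does not depend on the size of the graph, the capacities, or the transit times.
- Some acyclic networks with width $w$ and $2w$ nodes force a ratio above $\ln w-1$ (Theorem 3). A logarithmic loss already occurs on ladders.
- The best fractional ratio of a given network admits a fully polynomial-time approximation scheme, and we can decide in polynomial time whether it equals $1$ (Theorem 4). The best integral ratio is NP-hard to approximate within $n^{1-\epsilon}$ (Theorem 5).

**Road Map** Section 2 fixes the notation and collects facts about the width. Sections 3 and 4 treat integral and fractional flows. Section 5 deals with computation, and Section 6 states what remains open.

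## 2 Preliminaries and Notation

Let $G=(N,A)$ be a directed graph with $n$ nodes, source $s$, and sink $t$. Each arc $a$ has a capacity $u_a\in\mathbb N_0$ and a transit time $\tau_a\in\mathbb N_0$. Paths are simple. For a vector $z$ on the arcs and an arc set or path $Z$, we write $z(Z)=\sum_{a\in Z}z_a$. We assume that the maximal static flow value $V$ is positive.

A *path flow* $y$ assigns a rate $y_P\ge0$ to each $s$-$t$-path $P$. Its value is $|y|=\sum_Py_P$. It is *feasible* if $\sum_{P\ni a}y_P\le u_a$ for all arcs $a$, and *integral* if all rates are integers. We denote by $y^{\le\theta}$ its restriction to the paths with $\tau(P)\le\theta$.

We identify a feasible path flow with the *temporally repeated flow* that sends $y_P$ units into $P$ at each time $0,1,2,\dots$. If a horizon $T$ is given, units that would arrive after $T$ are omitted. For integral $\theta$, the amount arriving before time $\theta$ is
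$$F_y(\theta)=\sum_Py_P\,(\theta-\tau(P))^+ ,$$
where $z^+=\max\{z,0\}$.

The *cost* of a static flow $x$ is $\tau(x)=\sum_a\tau_ax_a$. Let $c(k)$ be the minimum cost of a feasible static flow of value $k$. The function $c$ is convex, so the numbers $\lambda_k=c(k)-c(k-1)$ satisfy $\lambda_1\le\dots\le\lambda_V$. By [7], the largest amount that any dynamic flow delivers before time $\theta$ is
$$F^*(\theta)=\max_{0\le k\le V}\big(k\theta-c(k)\big)=\sum_{k=1}^V(\theta-\lambda_k)^+. \tag{1}$$
An earliest arrival flow attains this amount for every $\theta$. The functions $F_y$ and $F^*$ are linear between consecutive integers, so we may compare them at all real $\theta\ge0$.

The *ratio* $\rho(y)$ of a temporally repeated flow is the least $\beta$ with
$$F^*(\theta)\le\beta F_y(\theta)\qquad\text{for all }\theta\ge0,$$
and $\rho(y)=\infty$ if there is no such $\beta$. Thus $\rho(y)\ge1$, with equality exactly for earliest arrival flows. We write $\rho^*=\inf_y\rho(y)$.

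The ratio also bounds the delay. Since $F_y(\beta\theta)\ge\beta F_y(\theta)$ for $\beta\ge1$, the flow $y$ reaches the amount $F^*(\theta)$ by time $\rho(y)\theta$.

A *cut* is an arc set that meets every $s$-$t$-path. It is *minimal* if no proper subset is a cut. Equivalently, each of its arcs lies on an $s$-$t$-path that meets the cut in this arc only. The *width* of $G$ is
$$w(G)=\max\{|P\cap B| : P\text{ an }s\text{-}t\text{-path},\ B\text{ a minimal cut}\}.$$
It depends only on the graph and its terminals.

**Lemma 1.**

(a) *If $B$ is a minimal cut of a subgraph of $G$, then $|P\cap B|\le w(G)$ for every $s$-$t$-path $P$ of $G$.*

(b) *A minimal cut contains no two consecutive arcs of a path. In particular, $w(G)\le n/2$.*

(c) *A series-parallel graph has width at most $1$, whichever two nodes are taken as terminals.*

(d) *If $G$ arises from a series-parallel graph $G_0$ by adding $k$ arcs, then $w(G)\le(k+1)^3+k$.*

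*Proof.* (a) Adding to $B$ all arcs outside the subgraph gives a cut of $G$. Each $a\in B$ lies on an $s$-$t$-path that meets this larger cut only in $a$. Hence every minimal cut of $G$ inside it contains $B$.

(b) Let $B$ be a minimal cut. In $G-B$, the tail of each arc of $B$ is reachable from $s$, and its head can reach $t$. No node has both properties.

(c) We use induction on the composition. Let $i,j$ be the terminals. If all $i$-$j$-paths lie in one of the two parts, the induction hypothesis applies. Otherwise there are two cases. In a series composition, all these paths pass through the common node, and a minimal cut lies on one side of it. In a parallel composition, $i$ and $j$ are the two common nodes. Then every path lies in one part, and a minimal cut consists of one minimal cut of each part. In both cases the claim follows from the hypothesis for the parts.

(d) Suppose $|P\cap B|>(k+1)^3+k$ for a minimal cut $B$. For each arc $a\in P\cap B$ of $G_0$, choose an $s$-$t$-path $Q_a$ meeting $B$ only in $a$. Let $i_a,j_a$ be the ends of the maximal subpath of $Q_a$ that contains $a$ and lies in $G_0$. There are at most $(k+1)^2$ such pairs of ends, and the added arcs split $P$ into at most $k+1$ subpaths. So two arcs $a,b$ on the same subpath have the same pair $(i,j)$.

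The parts of $Q_a$ before $i$ and after $j$ avoid $B$. Hence $B$ meets every $i$-$j$-path of $G_0$, and every minimal $i$-$j$-cut of $G_0$ inside $B$ contains both $a$ and $b$. As $G_0$ is acyclic, pieces of $Q_a$, $P$, and $Q_b$ form an $i$-$j$-path through both arcs. This contradicts (c). ∎

For $k=1,\dots,V$, fix an integral minimum cost flow $x^k$ of value $k$. Let $D_k$ be the subgraph formed by the arcs that it uses.

**Lemma 2.** *Every $s$-$t$-path of $D_k$ has transit time at most $\lambda_k$. Every cut of $D_k$ has capacity at least $k$.*

*Proof.* Removing one unit from $x^k$ along an $s$-$t$-path $P$ of $D_k$ leaves a feasible flow of value $k-1$. Thus $c(k-1)\le c(k)-\tau(P)$. The second claim holds because $D_k$ carries a feasible flow of value $k$. ∎

Algorithm 1 is the greedy algorithm of [3, 16], applied to an arbitrary graph. Each iteration saturates an arc, so there are at most $|A|$ iterations.

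**Algorithm 1** Greedy temporally repeated flow

*Input:* Graph $G$ with terminals $s,t$, capacities $u$, and transit times $\tau$.
*Output:* An integral feasible path flow $y$.

1. $y:=0$
2. **while** some $s$-$t$-path has no saturated arc **do**
3. &emsp;Choose such a path $P$ with minimal $\tau(P)$.
4. &emsp;Increase $y_P$ until an arc of $P$ is saturated.
5. **end while**

## 3 Integral temporally repeated flows on general graphs

For integral flows the width gives the exact answer on each individual graph.

**Theorem 1.** *Let $G$ have width $w$. For all capacities and transit times, Algorithm 1 yields a flow of ratio at most $w$. There are capacities and transit times on $G$ for which every integral temporally repeated flow has ratio at least $w$.*

*Proof.* Let $y$ be the output of Algorithm 1. Fix $\theta\ge0$ and let $k=k(\theta)$ be the number of indices $i$ with $\lambda_i\le\theta$. Suppose $k\ge1$.

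The algorithm selects paths in order of transit time. Hence every path of transit time at most $\theta$ contains an arc saturated by $y^{\le\theta}$. By Lemma 2, these saturated arcs include a minimal cut $B$ of $D_k$. Lemmas 2 and 1(a) give
$$k(\theta)\le u(B)=\sum_{\tau(P)\le\theta}y_P\,|P\cap B|\le w\,|y^{\le\theta}| .$$
The inequality $k(\theta)\le w|y^{\le\theta}|$ is trivial if $k=0$. Since $k(\theta)$ and $|y^{\le\theta}|$ are the right derivatives of $F^*$ and $F_y$, integration yields $F^*\le wF_y$.

For the lower bound, choose a path $P$ and a minimal cut $B$ with $|P\cap B|=w$. Assign capacity $1$ to the arcs of $P\cap B$, capacity $0$ to those of $B\setminus P$, and capacity $w$ to all others. Each arc of $P\cap B$ lies on a path that meets $B$ nowhere else. These $w$ paths show that $V=w$.

Assign transit time $0$ to the arcs of $P$ and transit time $1$ to all others. Then $F^*(1)=1$ and $F_y(1)=y_P$. So an integral flow of finite ratio has $y_P=1$. This saturates $B$, and therefore $F_y(\theta)=\theta$. On the other hand, $F^*(\theta)\ge w(\theta-n)$. The claim follows as $\theta\to\infty$. ∎

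## 4 Fractional temporally repeated flows on general graphs

A fractional flow can use a fast path at a reduced rate and keep capacity free for slower paths. We show that this lowers the loss from $w$ to about $\ln w$.

In the definition of $h$, letting $q\to0$ gives $h(w)\le w$. For $w\ge2$, the choice $q=1/\ln w$ gives
$$h(w)\le\Big(1+\frac1{\ln w}\Big)\ln(1+w\ln w)=\ln w+\ln\ln w+O(1).$$
The same function $h$ occurs as the constant for harmonic means in the work of Vovk and Wang [18].

We plan to route one unit in each subgraph $D_k$, overloading no arc by more than the factor $h(w)$. The following lemma is the dual form of this statement. Its proof is inspired by the duality between unions of chains and unions of antichains due to Greene and Kleitman [11].

**Lemma 3.** *Let $G$ have width $w$ and let $\ell\in\mathbb N_0^A$. Let $g_k$ be the minimum of $\ell(P)$ over the $s$-$t$-paths $P$ of $D_k$. Then*
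$$\sum_{k=1}^Vg_k\le h(w)\sum_{a\in A}u_a\ell_a .$$

*Proof.* Call an arc set *thin* if every $s$-$t$-path of $G$ contains at most $w$ of its arcs. The empty set and single arcs are thin. By Lemma 1(a), so are the minimal cuts of every $D_k$.

A *packing of size $r$* is a list $Z_1,\dots,Z_r$ of thin sets in which each arc $a$ occurs at most $\ell_a$ times. Let $M(r)$ be the maximum of $\sum_iu(Z_i)$ over these packings. The function $M$ is nondecreasing and $M(0)=0$. For $r\ge\ell(A)$ we have $M(r)=\sum_au_a\ell_a$, since single arcs are thin.

Let $\hat M$ be the least concave majorant of $M$ on $\mathbb N_0$, and put $U_i=\hat M(i)-\hat M(i-1)$. Then
$$U_1\ge U_2\ge\dots\ge0,\qquad\sum_iU_i=\sum_au_a\ell_a. \tag{2}$$
Fix $\delta\in(0,1)$. For $U\ge0$ and real $\kappa>0$, define
$$\varphi(U,\kappa)=\min\Big\{w,\ \frac{(U-\delta\kappa)^+}{(1-\delta)\kappa}\Big\}.$$

> *Claim:* $g_k\le\sum_i\varphi(U_i,k)$ for every $k$.
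>
> *Proof of claim:* Let $p$ be the number of indices $i$ with $U_i>\delta k+w(1-\delta)k$. Either $p=0$ or $U_p>U_{p+1}$. A function agrees with its least concave majorant at $0$ and at every corner of the majorant. Hence $M(p)=\hat M(p)$.
>
> Take an optimal packing $Z_1,\dots,Z_p$, and let $\ell'\ge0$ be $\ell$ minus the incidence vectors of these sets. Let $d(v)$ be the $\ell'$-distance from $s$ to $v$ in $D_k$, and put $r=d(t)$. An $\ell'$-shortest $s$-$t$-path contains at most $w$ arcs of each $Z_i$. Therefore
> $$g_k\le wp+r. \tag{3}$$
>
> For $j=1,\dots,r$, the arcs $(v,v')$ of $D_k$ with $d(v)<j\le d(v')$ form a cut of $D_k$. An arc $a$ belongs to at most $\ell'_a$ of these cuts. Shrink each of them to a minimal cut of $D_k$. The resulting sets are thin, and each has capacity at least $k$ by Lemma 2. Together with $Z_1,\dots,Z_p$ they form a packing of size $p+r$. Consequently,
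> $$rk\le M(p+r)-M(p)\le\hat M(p+r)-\hat M(p)=\sum_{i=p+1}^{p+r}U_i .$$
> Subtracting $r\delta k$ and dividing by $(1-\delta)k$ gives
> $$r\le\sum_{i>p}\frac{(U_i-\delta k)^+}{(1-\delta)k}=\sum_{i>p}\varphi(U_i,k).$$
> Moreover, $\varphi(U_i,k)=w$ for $i\le p$. The claim now follows from (3).

The function $\varphi(U,\kappa)$ is nonincreasing in $\kappa$. For $U>0$ it equals $w$ up to $\kappa_0=U/(\delta+w(1-\delta))$ and vanishes from $\kappa_1=U/\delta$ on. Using $\delta(\kappa_1-\kappa_0)=w(1-\delta)\kappa_0$, we obtain
$$\begin{aligned}
\sum_{k\ge1}\varphi(U,k)&\le\int_0^\infty\varphi(U,\kappa)\,d\kappa
=w\kappa_0+\frac{U\ln(\kappa_1/\kappa_0)-\delta(\kappa_1-\kappa_0)}{1-\delta}\\
&=\frac{U}{1-\delta}\ln\Big(1+\frac{1-\delta}{\delta}\,w\Big).
\end{aligned}$$
For $\delta=1/(1+q)$ the last expression is $U(1+1/q)\ln(1+qw)$. Summing the claim over $k$, applying (2), and taking the infimum over $q$ proves the lemma. ∎

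**Theorem 2.** *Every network of width $w$ has a fractional temporally repeated flow of ratio at most $h(w)$.*

*Proof.* Consider the following linear program. It has a variable $\mu^k_P\ge0$ for each $k\in\{1,\dots,V\}$ and each $s$-$t$-path $P$ of $D_k$, and a variable $\gamma\ge0$.
$$\begin{aligned}
\min\quad&\gamma\\
\text{s.t.}\quad&\sum_P\mu_P^k=1&&\forall k\in\{1,\dots,V\},\\
&\sum_k\sum_{P\ni a}\mu^k_P\le\gamma u_a&&\forall a\in A.
\end{aligned}$$
It is feasible because all arcs of $D_k$ have positive capacity, and its optimal value $\gamma$ is positive.

By duality, $\gamma$ is the maximum of $\sum_kg_k$ over all $\ell\ge0$ with $\sum_au_a\ell_a\le1$, where $g_k$ is defined as in Lemma 3. This maximum is attained at a rational vector. Scaling the vector to an integral one and applying Lemma 3 gives $\gamma\le h(w)$.

For an optimal solution, the path flow $y=\gamma^{-1}\sum_k\mu^k$ is feasible. By Lemma 2, every path used by $\mu^k$ has transit time at most $\lambda_k$. With (1) we conclude
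$$F_y(\theta)\ge\frac1\gamma\sum_k(\theta-\lambda_k)^+=\frac{F^*(\theta)}{\gamma}.\qquad∎$$

We now turn to lower bounds. They remain valid if the flow is granted extra time. Say that a network *forces the factor $R$* if $\alpha\beta>R$ whenever $\alpha,\beta\ge1$ and some temporally repeated flow $y$ satisfies
$$F^*(\theta)\le\beta F_y(\alpha\theta)\qquad\text{for all }\theta\ge0. \tag{4}$$
In such a network, every temporally repeated flow has ratio greater than $R$.

**Lemma 4.** *Let $G_1\subseteq\dots\subseteq G_L=G$ be graphs with capacities $u$ and lengths $\ell\ge0$, where $\sum_au_a\ell_a>0$. Suppose that $G_j$ carries a feasible static flow of value $v_j$ and that all its $s$-$t$-paths satisfy $\ell(P)\ge g_j$, where $g_1\ge\dots\ge g_L\ge0$. Put $v_0=0$ and*
$$R=\frac{\sum_{j=1}^L(v_j-v_{j-1})\,g_j}{\sum_au_a\ell_a}.$$
*For every $R'<R$ there are transit times with which $G$ forces the factor $R'$.*

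*Proof.* Choose an integer $C>\max\{R,n\}$ with $(1-n/C)R>R'$. Give transit time $C^{2j}$ to each arc that first appears in $G_j$. Suppose that (4) holds. We may assume $\alpha<C$, since otherwise $\alpha\beta>R'$ already.

Let $Y_j$ be the total rate of $y$ on paths of $G_j$, and put $\theta=C^{2j+1}$. Every path not contained in $G_j$ has transit time greater than $\alpha\theta$. Every path in $G_j$ has transit time at most $nC^{2j}$. Hence
$$v_j\theta\,(1-n/C)\le F^*(\theta)\le\beta F_y(\alpha\theta)\le\alpha\beta\theta\,Y_j .$$
Put $g_{L+1}=0$. As $y$ is feasible,
$$\sum_au_a\ell_a\ge\sum_Py_P\,\ell(P)\ge\sum_j(g_j-g_{j+1})Y_j\ge\frac{1-n/C}{\alpha\beta}\sum_j(g_j-g_{j+1})v_j .$$
The last sum equals $\sum_j(v_j-v_{j-1})g_j$. Thus $\alpha\beta\ge(1-n/C)R>R'$. ∎

The proof only uses times up to $C^{2L+2}$, so a sufficiently large finite horizon is enough.

**Theorem 3.**

(a) *For every $w\ge1$, some acyclic network with width $w$, $2w$ nodes, and unit capacities forces the factor $\ln w-1$.*

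(b) *For every $\epsilon>0$, some acyclic network of width at most $2$ forces the factor $2-\epsilon$.*

(c) *For every $L\ge1$ and $\epsilon>0$, some network on an acyclic orientation of the $2\times3^L$ grid forces the factor $1+L/3-\epsilon$.*

(d) *For every graph of width $w$ and every $\epsilon>0$, some capacities and transit times force the factor $2-1/w-\epsilon$.*

*Proof.* We apply Lemma 4 in each case and write $H_k=1+\frac12+\dots+\frac1k$.

(a) Take nodes $s=p_1,q_1,\dots,p_w,q_w=t$. For $k=1,\dots,w$, the graph $G_k$ has the following arcs, all of capacity $1$:

- $e_i=(p_i,q_i)$ for all $i$,
- $(q_i,p_j)$ for $0<j-i\le k$,
- $(s,p_j)$ for $1<j\le k$,
- $(q_i,t)$ for $w-k<i<w$.

In $G_w$, the arcs $e_1,\dots,e_w$ form a minimal cut and lie on one path. By Lemma 1(b), the width is exactly $w$. Let $\ell$ be $1$ on these arcs and $0$ elsewhere.

For each residue class modulo $k$, the arcs $e_i$ with index in this class extend to an $s$-$t$-path of $G_k$. These $k$ paths are arc-disjoint, so we may take $v_k=k$.

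Suppose that an $s$-$t$-path of $G_k$ uses $e_{i_1},\dots,e_{i_r}$. Consecutive terms of $0,i_1,\dots,i_r,w+1$ differ by at most $k$. Hence $(r+1)k\ge w+1$, and we may take $g_k=\lfloor w/k\rfloor$. This gives
$$R=\frac1w\sum_{k=1}^w\Big\lfloor\frac wk\Big\rfloor>H_w-1>\ln w-1.$$

(b) We use the bipartite graphs with which Gamlath et al. [10] bound online matching under edge arrivals. For $k=1,\dots,L$, the graph $G_k$ has the arcs $(s,p_i)$ and $(q_i,t)$ for $1\le i\le L$, each with $\ell=1/i$. It also has the arcs $(p_i,q_j)$ for $i+j\le k+1$, with $\ell=0$. All capacities are $1$.

Every $s$-$t$-path has three arcs, so the width is at most $2$ by Lemma 1(b). The pairs with $i+j=k+1$ give $v_k=k$. Since $1/i+1/j\ge4/(i+j)$, we may take $g_k=4/(k+1)$. Thus $R=2(H_{L+1}-1)/H_L$, which tends to $2$.

(c) Take two directed paths $p_1,\dots,p_{3^L}$ and $q_1,\dots,q_{3^L}$, called rails, whose arcs have capacity $3^L$ and $\ell=0$. Put $s=p_1$ and $t=q_{3^L}$. Rung $i$ is the arc $(p_i,q_i)$ for odd $i$ and the arc $(q_i,p_i)$ for even $i$. Rungs have capacity $1$ and $\ell=1$.

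For $i<3^L$, *shortcut $i$* is the rail arc leaving the tail of rung $i$. For $j=0,\dots,L$, obtain $G_{j+1}$ by deleting the shortcuts whose index is a multiple of $3^j$. This graph is a series of $3^{L-j}$ blocks with $3^j$ rungs each. Every $s$-$t$-path enters a block at the tail of its first rung and leaves it at the head of its last rung.

Since $3^j$ is odd, these two nodes lie on different rails, and $(3^j+1)/2$ rungs of the block lead from the first of these rails to the second. So we may take $g_{j+1}=3^{L-j}$ and $v_{j+1}=(3^j+1)/2$. Therefore
$$R=3^{-L}\Big(3^L+\sum_{j=1}^L3^{j-1}\,3^{L-j}\Big)=1+\frac L3 .$$

(d) Take $P$, $B$, and the capacities from the proof of Theorem 1. Let $G_1=P$ and $G_2=G$, and let $\ell$ be the incidence vector of $B$. With $v_1=g_2=1$ and $v_2=g_1=w$, we get $R=2-1/w$. ∎

Combining Theorems 2 and 3 with Lemma 1 gives the following worst cases.

**Corollary 1.**

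(a) *The supremum of $\rho^*$ over networks of width at most $w$ is $1$ for $w=1$, is $2$ for $w=2$, and is $(1+o(1))\ln w$ as $w\to\infty$.*

(b) *Its supremum over networks with at most $n$ nodes is $(1+o(1))\ln n$.*

(c) *Its supremum over series-parallel graphs with at most $k\ge2$ additional arcs is $\Theta(\log k)$.*

(d) *A directed graph has a temporally repeated earliest arrival flow for all capacities and transit times if and only if its width is $1$.*

For the lower bound in (c), note that the ladder of Theorem 3(c) is a single $s$-$t$-path together with $3^L-1$ shortcuts.

## 5 Computing the best temporally repeated flow

The linear program in the proof of Theorem 2 is too large to be solved directly. The next result replaces it by a small one. The algorithm does not need to know the width, and it is nearly optimal on every instance.

**Theorem 4.** *For every $\epsilon\in(0,1]$, a fractional temporally repeated flow of ratio at most $(1+\epsilon)\rho^*\le(1+\epsilon)h(w)$ can be computed in time polynomial in the input size and $1/\epsilon$. Moreover, one can find a fractional temporally repeated earliest arrival flow, or decide that none exists, in polynomial time.*

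*Proof.* Put $k_0=0$ and $k_{j+1}=\min\{V,\lfloor(1+\epsilon)k_j\rfloor+1\}$, stopping at $k_r=V$. Then $r=O(1+\epsilon^{-1}\log V)$. Compute the values $c(k_j)$ by a minimum cost flow algorithm [1]. Solve the following linear program, in which $f^1,\dots,f^r$ are nonnegative static $s$-$t$-flows in arc variables.
$$\begin{aligned}
\min\quad&\gamma\\
\text{s.t.}\quad&f^j\text{ has value }k_j-k_{j-1}&&\forall j,\\
&\tau(f^1)+\dots+\tau(f^j)\le c(k_j)&&\forall j,\\
&f^1_a+\dots+f^r_a\le\gamma u_a&&\forall a\in A.
\end{aligned}\tag{5}$$

We first show that its optimal value $\gamma$ is at most $\rho^*$. Let $y$ have finite ratio and put $Y=\rho(y)\,y$, so that $F_Y\ge F^*$. Letting $\theta\to\infty$ shows that $|Y|\ge V$. Sort the paths of $Y$ by transit time, and split off consecutive portions $f^1,\dots,f^r$ of the values required in (5). If $\theta$ is the largest transit time of a path in the first $j$ portions, then
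$$k_j\theta-\sum_{i\le j}\tau(f^i)=F_Y(\theta)\ge F^*(\theta)\ge k_j\theta-c(k_j).$$
So these portions solve (5) with objective value $\rho(y)$.

Conversely, decompose the flows of an optimal solution of (5) into paths and discard all cycles. Call the resulting path flow $Y$. Then $Y/\gamma$ is feasible, and $F_Y(\theta)\ge k_j\theta-c(k_j)$ for all $j$ and $\theta$.

Fix $\theta$ with $F^*(\theta)>0$, and let the integer $k\ge1$ attain the maximum in (1). The largest $k_j\le k$ satisfies $k\le(1+\epsilon)k_j$. By convexity, $c(k_j)\le(k_j/k)\,c(k)$. Hence
$$F_Y(\theta)\ge\frac{k_j}{k}\big(k\theta-c(k)\big)\ge\frac{F^*(\theta)}{1+\epsilon},$$
and $\rho(Y/\gamma)\le(1+\epsilon)\gamma$.

For the second statement, suppose that $F_y=F^*$ for some temporally repeated flow $y$. Comparing the corners of these functions shows that the transit times of the paths used by $y$ are exactly the distinct values among $\lambda_1,\dots,\lambda_V$.

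Let $\theta$ be one of these values, and let $P$ be a used path with $\tau(P)=\theta$. The flow $y^{\le\theta}$ already delivers $F^*(\theta+1)$ units before time $\theta+1$. So its rate on $P$ cannot be increased, and it saturates an arc of $P$. This arc is not saturated by $y^{\le\theta-1}$. Different values of $\theta$ therefore give different arcs, and the $\lambda_k$ take at most $|A|$ distinct values.

We use binary search to list the indices $k$ with $\lambda_k<\lambda_{k+1}$. If more than $|A|$ distinct values appear, we answer that no such flow exists. Otherwise we solve (5) with these indices and $V$ in the role of $k_1,\dots,k_r$. Now the maximum in (1) is always attained at $0$ or at some $k_j$. The argument above gives $\rho(Y/\gamma)\le\gamma\le\rho^*$, so it remains to test whether $\gamma=1$. ∎

For integral flows, Algorithm 1 has ratio at most $n/2$. Unless $\mathrm P=\mathrm{NP}$, no polynomial algorithm achieves a substantially better guarantee in terms of $n$, even when it is compared only with the best integral flow.

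**Theorem 5.** *Fix $\epsilon\in(0,1)$. On general directed graphs with unit capacities and transit times in $\{0,1\}$, it is NP-hard to distinguish between the following cases: some integral temporally repeated flow has ratio $1$, or all of them have ratio greater than $n^{1-\epsilon}$.*

*Proof.* Given a directed graph $D$ with distinct nodes $s_1,t_1,s_2,t_2$, it is NP-complete to decide whether there are an $s_1$-$t_1$-path and an $s_2$-$t_2$-path that are arc-disjoint [8]. We may assume that each of the two paths exists on its own.

Let $D$ have $\nu$ nodes. Take $K=(2\nu)^{\lceil1/\epsilon\rceil}$ copies of $D$ with transit times $0$, and two new nodes $s,t$. Add the *links* $(s,s_1^1)$, $(t_1^K,t)$, and $(t_1^i,s_1^{i+1})$ for $i<K$, with transit time $0$. For each $i$, add the arcs $(s,s_2^i)$ and $(t_2^i,t)$ with transit time $1$. All capacities are $1$.

Then $K\le V\le K+1$. Also $c(k)\ge2(k-1)$, since only one arc leaving $s$ and one arc entering $t$ have transit time $0$.

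If the two disjoint paths exist, we obtain $K+1$ arc-disjoint $s$-$t$-paths. One has transit time $0$ and the others have transit time $2$. They deliver $\theta+K(\theta-2)^+$ units before time $\theta$. By (1) and the bound on $c(k)$, this equals $F^*(\theta)$.

Otherwise, let $y$ be integral with finite ratio. As $F^*(1)=1$, it uses a path of transit time $0$. This path saturates all links and an $s_1$-$t_1$-path in every copy. Any further path would have to contain an $s_2$-$t_2$-path of one copy, arc-disjoint from the first path, which is impossible. Thus $|y|=1$ and $\rho(y)\ge V\ge K$. Finally, $n\le2\nu K\le K^{1+\epsilon}$ implies $K>n^{1-\epsilon}$. ∎

## 6 Conclusion

The existence of temporally repeated earliest arrival flows on series-parallel graphs is the case $w=1$ of a bound that holds for all networks with one source and one sink. In the worst case, fixed routes with integral rates lose exactly the factor $w$, and the greedy algorithm attains this guarantee. With fractional rates the worst-case loss drops to $(1+o(1))\ln w$, and a nearly optimal plan can be found in polynomial time.

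Two questions about fractional flows remain open. For $w\ge3$, our upper and lower bounds differ by at most $\ln\ln w+O(1)$, and we do not know the exact worst case. Moreover, the logarithmic lower bound is proved for particular graphs, while for an arbitrary graph of width $w$ we only show $2-1/w$. It would be interesting to characterize the graph classes on which the fractional loss is bounded.
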